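# The Exact Limits of Fairness via Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate can a fair classifier be when the training data belong to clients who trust neither each other nor the server? We determine the answer when many groups must be protected and the communication must be differentially private. Each sensitive attribute has a *profile*, which records how it is distributed at each client. For every compact set $C$ of profiles and every number of rounds $R$, we define a hull $H_R(C)$ by repeatedly taking connected components of the clients' projections of $C$. We prove that the best accuracy–fairness tradeoff over all private $R$-round protocols converges to the centralized tradeoff with $C$ replaced by $H_R(C)$. One algorithm, FedSieve, attains this limit without knowing $C$. For finite $C$, a single round matches centralized learning. For the noisy proxies of a balanced attribute, no number of rounds improves on local fairness constraints. For every $R$, there is a two-client problem on which $R$ rounds barely beat guessing and $R+1$ rounds give perfect accuracy.

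## 1 Introduction

Group fairness is a property of a whole population, while each client of a federation sees only part of that population. Disparities at different clients may add up or cancel. A learner who knows that they cancel can keep an accurate model, and a learner who cannot verify this must give up accuracy.

Zeng, Chen and Lee (2021) compared three approaches: averaging locally fair models (LFT+Ensemble), training one model under local fairness constraints (LFT+FedAvg), and centralized fair learning (CFL). They exhibited strict gaps between these and proposed FedFB, which approaches CFL in experiments. Their theorems concern these particular methods and the fairest end of each tradeoff curve. They left open both the full curve and its dependence on privacy.

**Goal and Main Contributions.** We ask their question of all algorithms at once.

> *Which accuracy–fairness tradeoffs can a private federation attain in $R$ rounds?*

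We consider $d$ sensitive attributes and $n$ records per client. If $n$ is well above $\sqrt d$, each client can privately publish its statistics for every attribute, and CFL is attainable. A trusted curator, however, needs only about $\log d$ records. We characterize what happens between these scales.

- We give an exact asymptotic formula for the whole tradeoff curve. It holds for any fixed number of clients, any compact set of profiles, and any number of rounds, bounded or not (Theorem 1).
- We identify settings in which CFL is attainable in one round, and settings in which LFT+FedAvg is optimal among all private protocols (Corollary 2).
- We show that every additional round can be decisive (Corollary 3).
- We give an algorithm that attains the formula (Theorem 4).

## 2 Related work

**Federated Fair Learning.** Hamman and Dutta (2024) study the relation between local and global fairness. Jagielski et al. (2019) study private fair learning with a curator, and Pentyala et al. (2022) replace the curator by secure computation. Xue and Yu (2026) bound the excess risk of federated private fair classification for one binary attribute, identically distributed clients and no interaction. Fairness for many overlapping groups, weighted by group size, follows Kearns et al. (2018).

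**Privacy without a Trusted Server.** Our privacy model is that of McGregor et al. (2010) and Lowy and Razaviyayn (2023). Lower bounds of order $\sqrt d$ are known for private selection under shuffling (Cheu and Ullman, 2021) and noisy aggregation (Asi et al., 2026). Such bounds show that some instances are hard. Our result determines, for each set of profiles, exactly how much remains achievable.

**Secure Computation.** Kushilevitz (1992) and Beaver (1989) characterized the two-party functions computable with perfect privacy by a recursive decomposition, and Kushilevitz derived a round hierarchy from it. Our hull is a topological analogue for differential privacy.

Lemma 6 adapts the first-deviation argument of Maji et al. (2009) and Künzler et al. (2009). Lemma 5 is a tracing argument in the style of Bun et al. (2014) and Dwork et al. (2015). Planting one coordinate among many follows Bar-Yossef et al. (2004). FedSieve uses propose-test-release (Dwork and Lei, 2009).

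## 3 Analysis of Private Federated Fair Learning

This section states the characterization and its consequences. The main proofs are in the appendices.

**Problem Setting.** There are $I$ clients. Independently of the others, client $i$ holds $n$ i.i.d. records $(x,y,a)$ from a distribution $P_i$. The feature $x$ lies in a finite set $\mathcal X$ of size $m$, the label is $y\in\{0,1\}$, and $a\in\{0,1\}^d$ lists the sensitive attributes. The feature contains everything the model may use, such as a discretized score together with some of the attributes.

We call $(P_1,\dots,P_I)$ an *instance*. Let $Q_i$ be the law of $(x,y)$ under $P_i$, and let $Q=(Q_1,\dots,Q_I)$.

A classifier $f\in[0,1]^{\mathcal X}$ predicts $\hat y=1$ with probability $f(x)$. Its accuracy $\mathrm{Acc}(f)$ and positive rate $r(f)$ are taken under the average of the $P_i$.

The *profile* of attribute $j$ is $g^j=(g^j_1,\dots,g^j_I)$, where $g^j_i(x)=P_i(x,\,a_j=1)$. Profiles lie in $\mathcal G=\{g:0\le g_i(x)\le Q_i(x)\}$, and $\|\cdot\|$ is the maximum norm. Define

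$$\mathrm{MD}(f,g)=\frac4I\sum_{i,x}g_i(x)\big(f(x)-r(f)\big),\qquad \mathrm{Disp}(f)=\max_j|\mathrm{MD}(f,g^j)|.$$

Thus $\mathrm{MD}(f,g^j)=4\,\mathrm{Cov}(\hat y,a_j)$. This is the demographic parity gap multiplied by $4q(1-q)$, where $q=\Pr(a_j=1)$. It is linear in $f$ and lies in $[-1,1]$.

For $H\subseteq\mathcal G$, put

$$\mathrm{OPT}(H,\tau)=\max\{\mathrm{Acc}(f):|\mathrm{MD}(f,g)|\le\tau\text{ for all }g\in H\}.$$

Scaling $f$ by $\tau'/\tau$ shows that

$$\mathrm{OPT}(H,\tau')\ge\mathrm{OPT}(H,\tau)-(1-\tau'/\tau)\qquad(0\le\tau'\le\tau).\tag{1}$$

**Protocols.** In each round, all clients simultaneously broadcast finite strings. A message may depend on the sender's data and coins, a public random string, and earlier rounds. The server computes $\hat f$ from the transcript, which includes the public string. An $R$-round protocol uses at most $R$ rounds. For $R=\infty$ we require only that it halts almost surely.

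A protocol is *$(\varepsilon,\delta)$-private* if its transcript $\pi$ satisfies
$$\Pr_Z(\pi\in A)\le e^\varepsilon\Pr_{Z'}(\pi\in A)+\delta$$
for all events $A$ and all data sets $Z,Z'$ differing in one record. It is *$\tau$-fair* if $\mathbb E\,\mathrm{Disp}(\hat f)\le\tau$ on every instance.

For $C\subseteq\mathcal G$, define

$$V_R(C,\tau)=\sup_{\text{protocols}}\ \inf_{\text{instances}}\ \mathbb E\,\mathrm{Acc}(\hat f).$$

The supremum is over private, $\tau$-fair, $R$-round protocols. The infimum is over instances with the given $Q$ and with all profiles in $C$. So privacy and fairness are unconditional guarantees, while accuracy is evaluated on the populations described by $C$. The CFL tradeoff is $\mathrm{OPT}(C,\tau)$.

### 3.1 The exact tradeoff

For $S\subseteq\mathcal G$, call $\mathrm{pr}_iS=\{g_i:g\in S\}$ the *shadow* of $S$ at client $i$. Given $z\in C$, start from $S_0(z)=C$. For $t\ge1$, let $K_i^t(z)$ be the connected component of $z_i$ in $\mathrm{pr}_iS_{t-1}(z)$, and set

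$$B_t(z)=\prod_iK_i^t(z),\qquad S_t(z)=S_{t-1}(z)\cap B_t(z).$$

The hulls are

$$H_R(C)=\bigcup_{z\in C}B_R(z),\qquad H_\infty(C)=\bigcup\Big\{\prod_i\mathrm{pr}_iS:\ S\subseteq C,\ \text{all shadows of $S$ are connected}\Big\}.$$

If $z\in S\subseteq C$ and $S$ has connected shadows, induction gives $S\subseteq S_t(z)$ and $\prod_i\mathrm{pr}_iS\subseteq B_t(z)$ for all $t$. Hence

$$H_1(C)\supseteq H_2(C)\supseteq\dots\supseteq H_\infty(C)\supseteq C.$$

**Theorem 1 (Exact tradeoff).** Fix $I$, $\mathcal X$, $Q$, a nonempty compact set $C\subseteq\mathcal G$, $R\in\{1,2,\dots,\infty\}$, $\tau\in(0,1]$ and $\varepsilon>0$. Let $d\to\infty$, with $n$ and $\delta\in(0,1)$ depending on $d$ so that

$$\text{(A)}\ \ \log d+\log(1/\delta)=o(n),\qquad\quad\text{(B)}\ \ n^{6mI}\big(d^{-1/2}+\delta\big)\to0.$$

Then

$$V_R(C,\tau)\longrightarrow\mathrm{OPT}\big(H_R(C),\tau\big).$$

If $C$ is a finite union of compact convex sets, then (B) may be replaced by

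$$\text{(B}'\text{)}\ \ n\log d\,\big(d^{-1/2}+\delta\big)\to0.$$

The idea is that a client can announce, for all $d$ attributes at once, which component of its shadow each attribute occupies. One record cannot move an attribute across a gap, so this costs little privacy. The announcement splits the attributes into blocks, whose shadows may have new gaps. The converse shows that no other use of the data improves the tradeoff.

**Remark 1 (Range of $n$).** Take $\delta=1/d$. Conditions (A) and (B′) then cover $\log d\ll n\ll\sqrt d/\log d$. If $n\gg\sqrt d\log d$, the Gaussian mechanism publishes all profiles with error $o(1)$ and attains CFL. So the upper end of this range is sharp up to logarithmic factors.

**Remark 2 (Trust).** Secure aggregation does not evade the theorem if each client needs privacy against the server and all other clients together. That coalition can subtract its own inputs from every sum. The converse does not apply with an honest majority or under computational privacy.

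### 3.2 When CFL is attainable and when LFT+FedAvg is optimal

For a single attribute, let $\mathrm{MD}_i(f)$ be its demographic parity gap at client $i$. Zeng et al. describe LFT+FedAvg by the program that maximizes $\mathrm{Acc}(f)$ subject to $|\mathrm{MD}_i(f)|\le\tau_i$ for each $i$. Write $\mathrm{LFT}(\tau_1,\dots,\tau_I)$ for its value.

**Corollary 2.** Under (A) and (B′), the following hold for every $R$, including $R=\infty$.

(a) If $C$ is finite, then $V_R(C,\tau)\to\mathrm{OPT}(C,\tau)$.

(b) Let $g$ be the profile of an attribute that equals $1$ with probability $1/2$ at every client. Let $C$ consist of the profiles of its *proxies*, obtained by flipping it with a probability $p\in[0,1]$ common to all clients. Then $\mathrm{OPT}(C,\tau)=\mathrm{OPT}(\{g\},\tau)$, but

$$V_R(C,\tau)\to\max\Big\{\mathrm{LFT}(\tau_1,\dots,\tau_I):\ \tau_i\ge0,\ \tfrac1I\textstyle\sum_i\tau_i\le\tau\Big\}.$$

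*Proof.* In (a), all components are points, so $H_R(C)=C$.

In (b), flipping multiplies every gap by $1-2p$, which proves the first claim. The set $C$ is a segment, so $H_R(C)=\prod_i\mathrm{pr}_iC$. A point $u$ of this product has a separate flip probability $p_i$ at each client. Since the attribute is balanced at every client, $\mathrm{MD}(f,u)=\frac1I\sum_i(1-2p_i)\mathrm{MD}_i(f)$. The largest absolute value of this expression is $\frac1I\sum_i|\mathrm{MD}_i(f)|$. ∎

Thus constraints that are redundant for a central learner can force every private federation down to the locally fair tradeoff.

**Example 1.** Let $I=2$, let $x$ be a uniform bit, and let $y=x$. Let the attribute equal $x$ at client 1 and $1-x$ at client 2. With its proxies, CFL has accuracy $1$, while the private federated limit is $(1+\tau)/2$.

### 3.3 $R+1$ rounds strictly outperform $R$ rounds

**Corollary 3.** Let $I=2$, let $x$ be a uniform bit at both clients, and let $y=x$. For every finite $R\ge1$ and $\tau\in(0,1/2)$, there is a finite union of segments $C$ such that, under (A) and (B′),

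$$V_R(C,\tau)\to\tfrac12+\tau,\qquad V_{R+1}(C,\tau)\to1.$$

*Proof.* Use coordinates $\alpha_i\in[-\frac12,\frac12]$ and $\beta_i\in[0,R+1]$, with

$$g_i(x)=\frac{1+(2x-1)\alpha_i}{4}+\frac{\beta_i}{8(R+1)}.$$

Writing $\Delta=f(1)-f(0)$, we have $\mathrm{Acc}(f)=(1+\Delta)/2$ and $\mathrm{MD}(f,g)=\Delta(\alpha_1+\alpha_2)/2$.

Cut $[-\frac12,\frac12]$ into consecutive closed intervals of length at most $2\tau$. Let $A$ and $A'$ be the unions of the odd-numbered and even-numbered intervals, and let $N=A\cap A'$. Write $(\alpha,\beta_1,\beta_2)$ for the profile with $\alpha_1=\alpha$ and $\alpha_2=-\alpha$. Define

$$G_s=\big(\{s\}\times[s+1,R+1]\big)\cup\big([s+1,R+1]\times\{s\}\big),$$

$$C_t=\big(A\times\{(R,R)\}\big)\cup\big(A'\times\{(R+1,R+1)\}\big)\cup\bigcup_{s=t}^{R-1}(N\times G_s),$$

and take $C=C_0$.

For $1\le t\le R$, the first shadow of $C_{t-1}$ consists of the isolated points $N\times\{t-1\}$ and the connected set

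$$(A\times\{R\})\cup(A'\times\{R+1\})\cup(N\times[t,R+1]).$$

The second shadow is its reflection in $\alpha$. By induction, $S_t(z)=C_t$ for $z\in C_t$.

For $z\in C_R$, the box $B_R(z)$ contains a point with $\alpha_1=\alpha_2=\frac12$. Hence $\mathrm{OPT}(H_R(C),\tau)=\frac12+\tau$.

The shadows of $C_R$ split into the short intervals, so $|\alpha_1+\alpha_2|\le2\tau$ on $B_{R+1}(z)$ for $z\in C_R$. Any other $z$ lies in $N\times G_{t-1}$ for some $t\le R$, and one of its projections is isolated at step $t$. Then $\alpha$ is constant on $S_t(z)$, so $\alpha_1+\alpha_2=0$ on $B_{R+1}(z)$. Therefore $f(x)=x$ is feasible for $H_{R+1}(C)$. ∎

## 4 Proposed Algorithm: FedSieve

Choose a resolution $\rho\le\tau/(41m)$ with $1/\rho$ an integer. Let $\mathcal N=\{0,\rho,\dots,1\}^{\mathcal X}$ and $K=2m+2|\mathcal N|^I(|\mathcal N|+1)$. Let $\hat g_i^j$ be the empirical version of $g_i^j$. Each "noise" below is a fresh Laplace variable of scale $K/(\varepsilon n)$.

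**Algorithm 1: FedSieve$(R,\tau,\rho)$**

*ClientUpdate$(i,J)$, for a block $J$ of attributes:*

1. Publish $U=\{v\in\mathcal N:\min_{j\in J}\|\hat g_i^j-v\|+\text{noise}\le2\rho\}$. Join points of $U$ at distance at most $8\rho$, and call the resulting components *clusters*.
2. Abort if $U$ is empty or $\max_{j\in J}\mathrm{dist}(\hat g_i^j,U)+\text{noise}>2\rho$. Otherwise publish, for each $j\in J$, the cluster of the point of $U$ nearest to $\hat g_i^j$.

*ServerExecutes:*

1. Start with one active block containing all attributes. In the first round, each client also publishes its $2m$ empirical frequencies of $(x,y)$, with noise added, rounded to multiples of $\rho$.
2. In each round, run ClientUpdate for every client and active block. Split each block according to the $I$ clusters that its attributes receive. Freeze any block that does not split. The parts of the other blocks become active. Abort before processing more than $2|\mathcal N|^I$ blocks in total.
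3. Stop after $R$ rounds, or when all blocks are frozen. Let $\hat H$ be the union, over attributes, of the product of the last $I$ clusters the attribute received.
4. Define $\widehat{\mathrm{Acc}}$ and $\widehat{\mathrm{MD}}$ using the published frequencies in place of $Q$. Output a maximizer of $\widehat{\mathrm{Acc}}(f)$ subject to $|\widehat{\mathrm{MD}}(f,v)|\le\tau-41m\rho$ for all $v\in\hat H$. After any abort, output $f=0$.

**Theorem 4 (Guarantee of FedSieve).** Fix $\rho$ and assume (A). For all large $d$, FedSieve is $(\varepsilon,\delta)$-private and $\tau$-fair. On instances with the given $Q$ and with profiles in a compact set $C$, its expected accuracy is at least $\mathrm{OPT}(H_R(C),\tau)-\omega(\rho)$. Here $\omega$ does not depend on $d$, and $\omega(\rho)\to0$ as $\rho\to0$.

With one client, $H_1(C)=C$. So a curator who runs FedSieve on the pooled records attains CFL privately under (A). The proof needs the records to be independent, but not identically distributed. The losses in Section 3 therefore come from combining privacy with decentralization.

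## 5 Conclusions

**Summary.** A private $R$-round federation must behave as if every profile in $H_R(C)$ were present, and it need not give up anything more. This determines the limiting tradeoff between accuracy, fairness and rounds.

**Open questions.** **(Theory)** The result is asymptotic, with $m$ and $I$ fixed, and the exponent in (B) is not optimized. The tradeoff under pure privacy and the transition near $n=\sqrt d$ are not determined here. **(Algorithm)** The constants in FedSieve are exponential in $mI$, and we have not evaluated it empirically. A version with polynomial dependence would be valuable.

## A Appendix - Converse analysis

We prove that $\limsup V_R(C,\tau)\le\mathrm{OPT}(H_R(C),\tau)$. Throughout, $d$ is large, so $\log d\le n\le d$. The letter $c$ denotes constants independent of $d,n,\delta,\rho$ and the protocol. Total variation distance is written $\mathrm{TV}$.

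**Canonical instances.** Let $\kappa=d^{-3}$. Given $d$ profiles, their *canonical instance* draws $(x,y)\sim Q_i$ at client $i$. It then draws the attributes independently. An attribute assigned profile $g$ equals $1$ with probability $g_i(x)/Q_i(x)$, clipped to $[\kappa,1-\kappa]$. Values of $x$ with $Q_i(x)=0$ are ignored.

Let $\lambda_i(g_i,g'_i)$ be the largest difference, over $x$, between the log-odds of these clipped probabilities. This is a continuous pseudometric. Each log-odds lies in an interval of length at most $6\log d$.

**Links.** A *link* is a triple $(i,w,v)$ with $w\in C$ and $v\in\mathrm{pr}_iC$. Its *source* is $w$. Its *target* $w[i\leftarrow v]$ is $w$ with the $i$th coordinate replaced by $v$. Its *length* is $\lambda_i(w_i,v)$.

### A.1 Short links are invisible on average

**Lemma 5.** Fix an integer $k\ge1$, and let $0<\rho\le\frac12$. Consider a canonical instance and a set $J$ of at least $d/2$ attributes. For each $j\in J$, choose a link of length at most $\rho$ whose source is the profile assigned to $j$. Let $\mu$ be the transcript law of an $(\varepsilon,\delta)$-private protocol. Let $\mu^j$ be its law when attribute $j$ alone is reassigned to the target of its link. Then

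$$\frac1{|J|}\sum_{j\in J}\mathrm{TV}(\mu,\mu^j)\le\xi:=c\,n\rho\,(d^{-1/2}+\delta)+(2n\rho)^{k+1}.$$

*Proof.* Let $J_i$ be the set of attributes whose link changes client $i$. For $j\in J_i$, the likelihood ratio of one changed record lies in $[e^{-\rho},e^\rho]$. We can therefore write it as $1-2\rho+2\rho h_j$, where $h_j=h_j(x,a_j)\in[0,2]$ and $\mathbb E[h_j\mid x]=1$.

The changed data can thus be generated in two steps. First put each record index of client $i$ into a set $T$ independently with probability $2\rho$. Then reweight the original law of the records $Z_s$ by $h_{j,T}=\prod_{s\in T}h_j(Z_s)$. Let $\mu^{j,T}$ be the resulting transcript law for fixed $T$. By convexity, $\mathrm{TV}(\mu,\mu^j)\le\mathbb E_T\mathrm{TV}(\mu,\mu^{j,T})$.

Fix $T$ with $1\le|T|\le k$. Choose events $A_j$ with $\mu^{j,T}(A_j)-\mu(A_j)=\mathrm{TV}(\mu,\mu^{j,T})$, and put

$$G(\pi,Z_T)=\sum_{j\in J_i}\mathbf 1[\pi\in A_j]\,(h_{j,T}-1).$$

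Under the original instance, $\mathbb EG=\sum_{j\in J_i}\mathrm{TV}(\mu,\mu^{j,T})$. Also $|G|\le2^kd$.

Let $\pi'$ be the transcript obtained after replacing the records in $T$ by independent copies. Changing $k$ records preserves the privacy inequality with parameters $(k\varepsilon,\,ke^{k\varepsilon}\delta)$. Hence

$$\mathbb E|G(\pi,Z_T)|\le e^{k\varepsilon}\,\mathbb E|G(\pi',Z_T)|+ke^{k\varepsilon}\delta\,2^kd.$$

Given the features of the records in $T$, the variables $h_{j,T}$ are independent with mean $1$. So the variables $h_{j,T}-1$ are orthogonal, and each has second moment at most $2^k$. Since $\pi'$ is independent of $Z_T$, we get $\mathbb E|G(\pi',Z_T)|\le\sqrt{2^kd}$. Therefore

$$\sum_{j\in J_i}\mathrm{TV}(\mu,\mu^{j,T})\le c(\sqrt d+\delta d).$$

The empty set $T$ contributes nothing. Moreover, $\Pr(T\ne\emptyset)\le2n\rho$ and $\Pr(|T|>k)\le(2n\rho)^{k+1}$. Averaging over $T$ and summing over $i$ proves the lemma. ∎

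### A.2 Invisibility propagates through the rounds

Let $\mathcal E$ be a finite set of links, and let $z\in C$. Put $U^0=\mathcal G$. For $t\ge1$, let $U_i^t$ be the set of points reachable from $z_i$ by zero or more steps $w_i\to v$, where $(i,w,v)\in\mathcal E$ and $w\in U^{t-1}$. Put $U^t=\prod_iU_i^t$.

These sets decrease with $t$ and increase with $\mathcal E$. We say that $\mathcal E$ *ties $u$ to $z$* if $u\in U^t$ for every finite $t\le R$.

**Lemma 6.** In a canonical instance, fix the profiles of all attributes but one. Let $\mu_w$ be the transcript law of an $R$-round protocol when the remaining attribute is assigned $w$. Put

$$\eta=\sum_{(i,w,v)\in\mathcal E}\mathrm{TV}\big(\mu_w,\mu_{w[i\leftarrow v]}\big).$$

If $\mathcal E$ ties $u$ to $z$, then for every $0<\gamma\le1/(2I)$,

$$\mathrm{TV}(\mu_z,\mu_u)\le I\gamma+2\eta/\gamma.$$

*Proof.* A *$(t,i)$-prefix* consists of the public string, the first $t-1$ rounds, and client $i$'s message in round $t$. The clients' data and coins are independent. So every prefix or complete transcript $\sigma$ has probability

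$$\mu_w(\sigma)=p(\sigma)\prod_lL_l(\sigma;w_l).$$

Here $p(\sigma)$ is the probability of the public string. The factor $L_l$ is the probability that client $l$ produces its messages in $\sigma$ when it is fed the rest of $\sigma$.

Call a $(t,i)$-prefix $\sigma$ *bad* if $L_i(\sigma;v)<(1-\gamma)L_i(\sigma;z_i)$ for some $v\in U_i^t$. Call it *first bad* if, in addition, it contains no bad prefix from an earlier round. For fixed $i$, the first bad prefixes describe disjoint events.

Let $\sigma$ be first bad, with witness $v$. Take a path $z_i=v_0,\dots,v_b=v$ without repetitions. Its steps use links $(i,w^s,v_{s+1})$ with $w^s_i=v_s$ and $w^s\in U^{t-1}$. For $l\ne i$ we have

$$L_l(\sigma;w_l^s)\ge(1-\gamma)L_l(\sigma;z_l).$$

For $t>1$ this holds because the $(t-1,l)$-prefix of $\sigma$ is not bad. For $t=1$ both likelihoods equal $1$. Telescoping along the path gives

$$\begin{aligned}\sum_s\big(\mu_{w^s}(\sigma)-\mu_{w^s[i\leftarrow v_{s+1}]}(\sigma)\big)_+&\ge(1-\gamma)^{I-1}p(\sigma)\Big(\prod_{l\ne i}L_l(\sigma;z_l)\Big)\big(L_i(\sigma;z_i)-L_i(\sigma;v)\big)\\&\ge\tfrac\gamma2\,\mu_z(\sigma).\end{aligned}$$

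Sum this over all first bad prefixes and all $i$. By disjointness, each link contributes at most its total variation distance. So under $\mu_z$, a bad prefix occurs with probability at most $2\eta/\gamma$.

Now let $\pi$ be a complete transcript with no bad prefix, and let $t$ be its last round. Since $u\in U^t$, we have $\mu_u(\pi)\ge(1-\gamma)^I\mu_z(\pi)$. Summing $(\mu_z(\pi)-\mu_u(\pi))_+$ over all transcripts gives the claim. ∎

### A.3 Few links reach every point of the hull

**Lemma 7.** For each $u\in H_R(C)$ there is a point $z\in C$ with the following property. For every $d\ge2$ and $\rho\in(0,1]$, some set of at most $c(\log d/\rho)^{2mI}$ links of length at most $\rho$ ties $u$ to $z$. If $C$ is a finite union of compact convex sets, then $c\log d/\rho$ links suffice.

*Proof.* For finite $R$, choose $z$ with $u\in B_R(z)$. For each $i$, choose a *witness* in $S_{R-1}(z)$ whose $i$th coordinate is $u_i$. For $R=\infty$, choose $S\subseteq C$ with connected shadows and $u\in\prod_i\mathrm{pr}_iS$, and take $z$ and the witnesses in $S$.

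*Case 1: general $C$ and finite $R$.* Choose finite sets $W_0\supseteq\dots\supseteq W_{R-1}$ that contain $z$ and the witnesses. Require $W_t\subseteq S_t(z)$ to be $\rho/3$-dense in $S_t(z)$ for the pseudometric $\max_i\lambda_i$. A grid on the log-odds shows that $|W_0|\le c(\log d/\rho)^{mI}$ is possible. Let $\mathcal E$ contain all links $(i,w,w'_i)$ of length at most $\rho$ with $w,w'\in W_0$.

Suppose that $W_{t-1}\subseteq U^{t-1}$, as holds for $t=1$. Let $v\in K_i^t(z)\cap\mathrm{pr}_iW_{t-1}$. Since $K_i^t(z)$ is connected, it contains a chain from $z_i$ to $v$ with steps of length at most $\rho/3$. Move each interior point of the chain by at most $\rho/3$ into $\mathrm{pr}_iW_{t-1}$. The new steps are links with sources in $W_{t-1}$, so $v\in U_i^t$.

For $t<R$ this gives $W_t\subseteq U^t$. For $t=R$ it gives $u\in U^R$.

*Case 2: general $C$ and $R=\infty$.* Use one $\rho/3$-dense subset of $S$, containing $z$ and the witnesses, as every $W_t$. The argument of Case 1 applies with $\mathrm{pr}_iS$ in place of $K_i^t(z)$.

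*Case 3: $C$ is a finite union of compact convex pieces.* Each piece has connected shadows. So a piece contained in $S_{t-1}(z)$ either lies inside $B_t(z)$ or is disjoint from it. By induction, every $S_t(z)$ is a union of pieces.

Mark $z$ and the witnesses. For each $i$ and each pair of pieces whose $i$th shadows meet, also mark one point in each piece, with equal $i$th coordinates. Join by a segment every two marked points that lie in a common piece.

Each clipped log-odds is continuous and monotone along a segment. So each segment can be divided into at most $c\log d/\rho$ steps that have length at most $\rho$ for every client. Include the corresponding links for every client and in both directions. Call the marked and subdivision points of a piece its *nodes*.

Suppose that the nodes of all pieces in $S_{t-1}(z)$ lie in $U^{t-1}$. Take such a piece whose $i$th shadow lies in $K_i^t(z)$. It is joined to a piece containing $z$ by a sequence of pieces in $S_{t-1}(z)$ whose consecutive $i$th shadows meet. Following the segments shows that the $i$th coordinates of its nodes lie in $U_i^t$. Applying this to the pieces in $S_t(z)$ continues the induction. Applying it to pieces that contain the witnesses gives $u\in U^t$ for every finite $t\le R$. ∎

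### A.4 Proof of the converse

Fix $\theta>0$ and $0<\gamma\le1/(2I)$. Choose $u^1,\dots,u^M\in H_R(C)$ that are $\theta$-dense in $H_R(C)$ for $\|\cdot\|$. Let $z^1,\dots,z^M$ be the points given by Lemma 7, and let $\mathcal E$ be the union of the corresponding link sets. If $\mathcal E$ is empty, add a link of length zero.

We first choose $\rho$ and $k$ so that $|\mathcal E|\,\xi\to0$.

- Under (B), take $\rho=n^{-2}$ and $k=6mI$. Then $|\mathcal E|\le cn^{6mI}$, and $|\mathcal E|\xi\le cn^{6mI}(d^{-1/2}+\delta)+c/n$.
- Under (B′), take $\rho=n^{-4}$ and $k=1$. Then $|\mathcal E|\xi\le cn\log d\,(d^{-1/2}+\delta)+c/n$.

Assign profiles at random as follows. Place $z^1,\dots,z^M$ at distinct uniformly random positions. At every other position, draw an independent uniform link from $\mathcal E$ and use its source. All assigned profiles lie in $C$.

Fix a private, $\tau$-fair, $R$-round protocol. Let $\bar f$ be its mean output on the resulting canonical instance, averaged over both the assignment and the run.

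Fix $\ell\le M$, and let $\eta_\ell$ be the quantity in Lemma 6 for the position of $z^\ell$. Condition on the positions of the other $M-1$ special profiles, and let $J$ be the set of remaining positions. The sum defining $\eta_\ell$ equals $|\mathcal E|$ times an expectation over a uniform link placed at the position of $z^\ell$. In that expectation, all positions in $J$ carry independent uniform links, and the changed position is uniform in $J$ and independent of these links. Lemma 5 therefore gives

$$\mathbb E\,\eta_\ell\le|\mathcal E|\,\xi=o(1).$$

By Lemma 6, replacing $z^\ell$ by $u^\ell$ changes the transcript law by at most $I\gamma+o(1)$ in expected total variation. The changed instance has an attribute whose true profile is within $\kappa$ of $u^\ell$, and the protocol must be $\tau$-fair on it. The function $\mathrm{MD}$ is linear in $f$, bounded by $1$ in absolute value, and $4m$-Lipschitz in the profile. Hence

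$$|\mathrm{MD}(\bar f,u^\ell)|\le\tau+2I\gamma+o(1).$$

This holds for every $\ell$. By density,

$$\mathrm{Acc}(\bar f)\le\mathrm{OPT}\big(H_R(C),\ \tau+2I\gamma+4m\theta+o(1)\big).$$

Accuracy is affine, so $\mathrm{Acc}(\bar f)$ is the protocol's expected accuracy on the random canonical instance. Removing the clipping changes the law of the data by at most $nId\kappa=o(1)$ in total variation. It also makes all true profiles lie exactly in $C$. So on some instance with profiles in $C$, the expected accuracy is at most $\mathrm{Acc}(\bar f)+o(1)$.

All error terms are uniform over protocols. Let $d\to\infty$, then let $\gamma,\theta\to0$ and use (1). ∎

## B Appendix - FedSieve analysis

We prove Theorem 4. We use two standard facts (Dwork and Roth, 2014). Adding Laplace noise of scale $b$ to a statistic of sensitivity $s$ is $(s/b,0)$-private. Under adaptive composition, both privacy parameters add.

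### B.1 Privacy

Each client perturbs at most $K$ statistics, each of sensitivity $1/n$. Every noisy frequency and every membership test for $U$ is therefore $(\varepsilon/K,0)$-private.

Consider step 2 of ClientUpdate for fixed $J$ and nonempty $U$, on two neighboring data sets. Assume $n\ge1/\rho$.

If the tested distance exceeds $3\rho$ on both data sets, each passes the test with probability at most $e^{-\rho\varepsilon n/K}$.

Otherwise the tested distance is at most $3\rho$ on one and at most $3\rho+1/n$ on the other. For each $j$, the two nearest points of $U$ are then within $6\rho+2/n\le8\rho$ of each other. So the two lists of clusters are identical, and only the noisy test distinguishes the data sets.

Step 2 is thus $(\varepsilon/K,\,e^{-\rho\varepsilon n/K})$-private. By composition, the protocol is $(\varepsilon,\,Ke^{-\rho\varepsilon n/K})$-private. Under (A), the second parameter is eventually at most $\delta$.

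### B.2 Fairness

Call a run *good* if every noise variable and every sampling error, in a frequency or a profile entry, has absolute value at most $\rho$. By Hoeffding's inequality, a run fails to be good with probability at most

$$2Im(d+2)e^{-2n\rho^2}+IKe^{-\rho\varepsilon n/K}.$$

Under (A), this is eventually at most $\rho$.

In a good run, the grid points nearest to each $\hat g_i^j$ belong to $U$, so the test in step 2 passes. Attributes whose empirical profiles round to the same grid points at all clients are never separated. There are thus at most $|\mathcal N|^I$ final blocks and fewer than $|\mathcal N|^I$ splits. So no abort occurs, and the protocol halts even when $R=\infty$.

In a good run, each published frequency has error at most $3\rho$. Hence $|\widehat{\mathrm{Acc}}-\mathrm{Acc}|\le3m\rho$, and the estimate of $r(f)$ has error at most $6m\rho\le1$. For every $f$, every $v$ and every $g\in\mathcal G$, it follows that

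$$|\widehat{\mathrm{MD}}(f,v)-\mathrm{MD}(f,g)|\le8m\|v-g\|+24m\rho.\tag{2}$$

Every true profile is within $2\rho$ of $\hat H$. By (2), $\mathrm{Disp}(\hat f)\le\tau-m\rho$ in a good run. Since $\mathrm{Disp}\le1$ always, $\mathbb E\,\mathrm{Disp}(\hat f)\le\tau$.

### B.3 Accuracy

**Lemma 8.** There is a function $s(\rho)$, tending to $0$ as $\rho\to0$, with the following property. In every good run on an instance with profiles in $C$, each point of $\hat H$ is within $s(\rho)$ of $H_R(C)$.

*Proof.* Suppose a block containing attribute $j$ is processed. Let $A$ be the set of true profiles in the block, and let $A'$ be the set of true profiles in the resulting part that contains $j$. Let $\Gamma_i$ be the cluster that client $i$ gives to $j$. In a good run:

- any two points of $\Gamma_i$ are joined within $\Gamma_i$ by steps of length at most $8\rho$;
- every point of $\Gamma_i$ is within $4\rho$ of $\mathrm{pr}_iA$;
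- every point of $\mathrm{pr}_iA'$ is within $2\rho$ of $\Gamma_i$.

Along any sequence of such steps with $\rho\to0$, a subsequence of these sets converges in Hausdorff distance. We denote the limits by the same letters. Each limit $\Gamma_i$ is connected, since a division into two nonempty compact parts would leave a positive gap that the short steps could not cross. The limits also satisfy

$$A'\subseteq A\subseteq C,\qquad\mathrm{pr}_iA'\subseteq\Gamma_i\subseteq\mathrm{pr}_iA.\tag{3}$$

Suppose the lemma fails. Then there are good runs with $\rho\to0$ and points of $\hat H$ that converge to some $u\notin H_R(C)$. In each run, follow an attribute whose last product of clusters contains the chosen point. After passing to a subsequence, one of two cases holds in every run.

*Case 1: its last block was frozen.* At that step $A'=A$. By (3), the limit set $A$ has connected shadows $\mathrm{pr}_iA=\Gamma_i$. So $u\in\prod_i\Gamma_i\subseteq H_\infty(C)\subseteq H_R(C)$.

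*Case 2: $R$ is finite and its block was processed in all $R$ rounds.* Take limits at every round. This gives sets $C\supseteq A_0\supseteq\dots\supseteq A_R$ and connected sets $\Gamma_i^t$. Pick $z\in A_R$. If $A_{t-1}\subseteq S_{t-1}(z)$, then by (3), $\Gamma_i^t$ is a connected subset of $\mathrm{pr}_iS_{t-1}(z)$ that contains $z_i$. Hence $\Gamma_i^t\subseteq K_i^t(z)$ and $A_t\subseteq S_t(z)$. By induction, $u\in\prod_i\Gamma_i^R\subseteq B_R(z)$.

Both cases contradict $u\notin H_R(C)$. ∎

Let $\tau'=\tau-65m\rho-8m\,s(\rho)$, which is positive for small $\rho$. By (2) and Lemma 8, an optimizer of $\mathrm{OPT}(H_R(C),\tau')$ is feasible for the server's program in every good run. Therefore

$$\mathbb E\,\mathrm{Acc}(\hat f)\ge\mathrm{OPT}(H_R(C),\tau')-6m\rho-\rho.$$

Together with (1), this proves Theorem 4. Letting $d\to\infty$ and then $\rho\to0$ gives $\liminf V_R(C,\tau)\ge\mathrm{OPT}(H_R(C),\tau)$. With Appendix A, this proves Theorem 1. ∎
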